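# The Composition Cost of Robust Privacy Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a publisher who learns the joint distribution of a private and a public feature, both with finite alphabets, and who uses a mechanism whose $f$-information leakage is at most $\epsilon$ for every distribution within $\ell_1$-distance $r\le1$ of the learned one. This paper studies what such a guarantee implies outside the ball and after several releases. For total variation ($\alpha=1$), and for smooth $f$ with $f(0)<\infty$ that satisfy two growth conditions ($\alpha=2$, which includes mutual information), the leakage at distance $R\ge r$ is $O((R/r)^\alpha\epsilon)$. For the same measures, adaptive releases with budgets satisfying $\sum_i\epsilon_i\le r^\alpha$ have worst-case leakage of order $\sum_i\epsilon_i+r^{-2\alpha}\sum_{i<j}\epsilon_i\epsilon_j$. The constants depend only on $f$. For mutual information with equal budgets, the worst-case order is found for every total budget. Finally, the convex functions $f$ whose guarantees compose independently of the alphabet sizes are characterized. The $\chi^2$-information is not among them.

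## I. Introduction

Information-theoretic privacy mechanisms are designed for a data distribution, which usually has to be estimated. Wang, Diaz, Calmon and Sankar [1] proposed to absorb the estimation error with a *uniform* guarantee: the leakage about a private variable $S$ must be at most $\epsilon$ throughout an $\ell_1$-ball of radius $r$ around the estimate. They bounded the utility that this requirement costs.

In this work, we ask whether uniform guarantees *compose*. Guarantees for a single distribution do not. If $S$ is the parity of two fair bits, each bit is independent of $S$, while the two together determine it. A uniform guarantee faces a related obstacle, since one release can move the adversary's posterior out of the ball on which the next mechanism was certified.

We first show that a uniform guarantee extends beyond its ball. For a class of $f$-informations that includes total variation ($\alpha=1$) and mutual information ($\alpha=2$), the leakage at distance $R\ge r$ is $O((R/r)^\alpha\epsilon)$, for every center and all finite alphabets. We then prove a composition theorem. For mutual information, $r\le 1$, and $m\ge2$ adaptive releases with equal budgets of total $E$, the worst-case leakage is, up to absolute constants,

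$$
\begin{cases}
E, & E\le r^4,\\
E^2/r^4, & r^4\le E\le r^2,\\
\log(1+E/r^2)+E/r, & r^2\le E.
\end{cases}\tag{1}
$$

Thus budgets add, up to a constant, only while $E=O(r^4)$, and a constant amount of information can leak once $E$ reaches $r^2$. Finally, we determine which convex $f$ admit an alphabet-free composition bound that vanishes with $\epsilon$. The answer excludes the $\chi^2$-information and the Hellinger informations of order greater than one, which are among the examples in [1].

The closest earlier results are the Lipschitz estimates in [1] and its journal version [2]. Outside the ball, they add a term proportional to $R-r$, which in general depends on the smallest marginal probabilities and does not vanish with $\epsilon$. An additive bound for misspecified priors is also known for Pufferfish privacy [3], [4]. Bai et al. [5] exhibit failures of composition for Pufferfish privacy, even with a family of nearby priors, and show that linear composition requires extra constraints in the style of differential privacy. The composition bounds of Nuradha and Goldfeld [6] for mutual information either assume a guarantee conditional on earlier outputs or contain a term for the dependence between outputs. Our bounds assume only the separate uniform guarantees. Grosse et al. [7] derive contraction of a mechanism from a pointwise maximal leakage guarantee over a set of priors, and Lemma 3 below is a statement of that kind for average leakage. Subadditivity of $f$-information is studied in [8], [9] for observations that are conditionally independent given the variable of interest. Our releases need not be conditionally independent given $S$.

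Section II gives the definitions. Sections III-A and III-B treat leakage outside the ball and composition, and Section III-C contains the characterization. The longer proofs are in the appendices.

## II. Problem Setup and Preliminaries

### A. $f$-Informations

All alphabets are finite, $|\mathcal S|\ge2$, logarithms are natural, and $\|\cdot\|$ is the $\ell_1$-norm. A mechanism is a row stochastic matrix $F$ with rows $F_x$, $x\in\mathcal X$. A distribution $Q$ on $\mathcal S\times\mathcal X$ and a mechanism $F$ determine a Markov chain $S\to X\to Y$, whose law is also denoted by $Q$.

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$, and let $f(0)$ be its possibly infinite limit at zero. For $\mu\ll\nu$, let $D_f(\mu\|\nu)\triangleq\sum_{z:\nu(z)>0}\nu(z)f(\mu(z)/\nu(z))$. The leakage is

$$
\mathcal L(Q,F)\triangleq I_f(Q_{S,Y})\triangleq D_f(Q_{S,Y}\|Q_S\otimes Q_Y).
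$$

We also use Csiszár's $f$-informativity [10], in the form

$$
J_f(Q_{S,Y})\triangleq\inf_{q:\,Q_Y\ll q}D_f(Q_{S,Y}\|Q_S\otimes q).
$$

Subtracting a multiple of $t-1$ from $f(t)$ does not change $D_f$, so we assume $f\ge0$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $f$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

If a mechanism is picked at random, independently of $(S,X)$, and the choice is published, then the leakage is the average of the individual leakages. In particular, *thinning by* $\theta$, which keeps the output with probability $\theta$ and otherwise releases a new erasure symbol, multiplies the leakage by $\theta$.

### B. Uniform Privacy Guarantees

Throughout, $0<r\le1$. The following is the privacy constraint of [1, Def. 2].

**Definition 1.** A mechanism $F$ is *$(\epsilon,r)$-uniform at* $\hat P$ if $\mathcal L(Q,F)\le\epsilon$ whenever $\|Q-\hat P\|\le r$.

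In an *adaptive composition with budgets* $\epsilon_1,\dots,\epsilon_m$, the output $Y_i$ is produced from $X$, with fresh randomness, by a mechanism $F^{i,h}$ that may depend on the history $h=(y_1,\dots,y_{i-1})$. Every $F^{i,h}$ is $(\epsilon_i,r)$-uniform at the same $\hat P$.

**Definition 2.** For $r\le R\le2$, let $\mathsf G_f(\epsilon;r,R)$ be the supremum of $\mathcal L(Q,F)$ over mechanisms $F$ that are $(\epsilon,r)$-uniform at $\hat P$ and distributions with $\|Q-\hat P\|\le R$. Let $\mathsf C_f(\epsilon_1,\dots,\epsilon_m;r)$ be the supremum of $I_f(Q_{S,Y^m})$ over adaptive compositions with these budgets and distributions with $\|Q-\hat P\|\le r$. Both suprema also range over all alphabets and all centers $\hat P$.

Note that $R=2$ places no restriction on $Q$.

### C. Conditions on $f$

We say that $f$ has *order* $\alpha=1$ if $f(t)=|t-1|$. It has *order* $\alpha=2$ if $f(0)<\infty$ and $f''(1)$ exists and is positive. In either case, $f(t)\asymp|t-1|^\alpha$ on $[0,2]$.

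For any $f$, the function

$$
g(t)\triangleq1+f(t)/t,\qquad t\ge1,
$$

is nondecreasing by convexity. We use three conditions.

- **(H1)** $f(0)<\infty$, and $f$ is not affine on any neighborhood of $1$.
- **(H2)** $g(ab)\lesssim g(a)+b$ for all $a,b\ge1$.
- **(H3)** $g(ab)\lesssim g(a)g(b)$ for all $a,b\ge1$.

Condition (H2) implies $g(ag(a))\lesssim g(a)$, a relation of the kind studied by Bojanić and Seneta [11]. Condition (H3) corresponds to the $\Delta'$-condition for Orlicz spaces [12]. All three hold for total variation, squared Hellinger distance and Jensen–Shannon divergence, where $g$ is bounded. They also hold for mutual information, where $f(t)=t\log t-t+1$ and $g(t)=\log t+1/t$. Condition (H2) implies the weaker bound

$$
g(ab)\lesssim b\,g(a),\qquad a,b\ge1,\tag{2}
$$

which also holds for $f(t)=(t-1)^2$.

### D. The Sum Model

Most of our lower bounds use the one-time pad. In the *sum model* of size $k$, the center $\hat P$ makes $X=(X_1,X_2)$ uniform on $\mathbb Z_k^2$ and $S=X_1+X_2$. For every $Q$ in the ball, the law of $(S,X_j)$ is within distance $r$ of uniform.

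Let $k=2$, and let $f$ have order $\alpha$ and satisfy (2). Then $f(t)\lesssim|t-1|^\alpha$ for all $t\ge0$, so $I_f\lesssim(\chi^2)^{\alpha/2}$, where $\chi^2$ denotes the $\chi^2$-information. For binary $S$ we always have $\chi^2\le1$. If $r\le1/10$, the likelihood ratios of $(S,X_j)$ lie between $(1-2r)/(1+r)^2$ and $(1+2r)/(1-r)^2$, and hence within $5r$ of $1$. Consequently, there is $c_f\ge2$ such that every mechanism leaks at most $c_f$ and, for all $r\le1$,

$$
\text{revealing }X_j\text{ is }(c_fr^\alpha,r)\text{-uniform.}\tag{3}
$$

## III. Main Results

### A. Privacy Guarantees Outside the Ball

Our first theorem rests on two lemmas, proved in Appendices A and B. The first extends the guarantee at the price of changing the reference distribution of the output.

**Lemma 1.** *Let $f$ have order $\alpha$ and satisfy (2). If $F$ is $(\epsilon,r)$-uniform at $\hat P$, $R\ge r$, and $\|Q-\hat P\|\le R$, then $J_f(Q_{S,Y})\lesssim(R/r)^\alpha\epsilon$.*

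The second lemma changes the reference back to the true marginal.

**Lemma 2.** *If $f$ has order $\alpha$ and satisfies (H2), then $I_f(Q_{S,Y})\lesssim J_f(Q_{S,Y})$ for every joint distribution $Q_{S,Y}$.*

**Theorem 1.** *Let $f$ have order $\alpha$ and satisfy (H2). For $r\le R\le2$ and $\epsilon\ge0$,*

$$
\mathsf G_f(\epsilon;r,R)\lesssim(R/r)^\alpha\epsilon.
$$

*If $\epsilon\le r^\alpha$, then $\mathsf G_f(\epsilon;r,R)\asymp(R/r)^\alpha\epsilon$.*

**Proof of Theorem 1.** The upper bound follows from Lemmas 1 and 2. For the lower bound, use the sum model of size $2$, and reveal $X_1$ thinned by $\theta=\epsilon/(c_fr^\alpha)$. By (3), this mechanism is $(\epsilon,r)$-uniform. Obtain $Q$ from $\hat P$ by replacing $S$ with $X_1$ with probability $R/2$. Then $\|Q-\hat P\|\le R$, and the leakage is

$$
\tfrac\theta2\big(f(1+R/2)+f(1-R/2)\big)\gtrsim(R/r)^\alpha\epsilon.\qquad\blacksquare
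$$

**Example 1.** Let $\hat P$ be the empirical distribution of $n$ i.i.d. samples from $P$, let $M=|\mathcal S||\mathcal X|$, and suppose that $r=\sqrt{20M/n}\le1$. For each $\lambda\ge1$, Devroye's inequality [13, Lemma 3] gives $\|P-\hat P\|\le\lambda r$ with probability at least $1-3e^{-4\lambda^2M/5}$. On this event, under the assumptions of Theorem 1, every $(\epsilon,r)$-uniform mechanism has true leakage $O(\lambda^\alpha\epsilon)$. One radius therefore gives a guarantee at every confidence level.

**Example 2.** Suppose that the true distribution $P$ lies in the ball and that the adversary has side information $Z$, with $(S,Z)\to X\to Y$. Apply Theorem 1 to each $P_{S,X|Z=z}$. Pinsker's and Jensen's inequalities then give

$$
\sum_zP(z)\,I_f(P_{S,Y|Z=z})\lesssim\epsilon\left(1+\frac{I(S,X;Z)^{\alpha/2}}{r^\alpha}\right).
$$

### B. Composition of Uniform Guarantees

The next theorem, proved in Appendix C, is our main result. Its proof bounds how far earlier releases move the posterior, and uses Theorem 1 to bound the next release at that posterior. A general $f$-information has no chain rule, so we also construct a reference distribution for $Y^m$ one release at a time.

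**Theorem 2.** *Let $f$ have order $\alpha$ and satisfy (H2) and (H3). There is a constant $C$, depending only on $f$, such that for all $m$ and all budgets with total $E=\sum_i\epsilon_i$,*

$$
\mathsf C_f(\epsilon_1,\dots,\epsilon_m;r)\le Ce^{CE/r^\alpha}\Big(E+r^{-2\alpha}\sum_{i<j}\epsilon_i\epsilon_j\Big).\tag{4}
$$

*If $E\le r^\alpha$, then*

$$
\mathsf C_f(\epsilon_1,\dots,\epsilon_m;r)\asymp E+r^{-2\alpha}\sum_{i<j}\epsilon_i\epsilon_j,
$$

*and the lower bound is attained by nonadaptive releases with $|\mathcal S|=2$ and $|\mathcal X|=4$.*

**Remark 1.** The upper bounds in Theorems 1 and 2 invoke the guarantee only at distributions $Q\ge\hat P/2$ in the ball. They therefore remain valid when the ball is intersected with the class in [1, Example 1], whose marginal probabilities are at least $\gamma$, provided that those of $\hat P$ are at least $2\gamma$.

We do not claim that (4) is sharp for $E>r^\alpha$. For mutual information with equal budgets, this range is settled in Appendix D.

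**Theorem 3.** *For mutual information and total budget $E\ge r^2$,*

$$
\mathsf C_f(\epsilon_1,\dots,\epsilon_m;r)\lesssim\log(1+E/r^2)+E/r.
$$

*If $m\ge2$ and the budgets are equal, the two sides have the same order.*

Theorems 2 and 3 together give (1).

### C. Leakage Measures That Compose

The growth conditions used above are necessary. The next theorem, proved in Appendix E, assumes no smoothness.

**Theorem 4.** *Let $f$ be convex and not affine, with $f(1)=0$.*

1. *$\lim_{\epsilon\downarrow0}\mathsf G_f(\epsilon;r,2)=0$ for every $r\in(0,1]$ if and only if (H1) and (H2) hold.*
2. *$\lim_{\epsilon\downarrow0}\mathsf C_f(\epsilon,\epsilon;r)=0$ for every $r\in(0,1]$ if and only if (H1), (H2) and (H3) hold.*

*If $f(0)<\infty$ and (H2) fails, both functions are infinite for all $\epsilon>0$ and $r\le1/2$.*

**Example 3.** Suppose that (H1) holds and $g(t)\asymp\exp((\log t)^\beta)$ with $0<\beta\le1$. Then uniform guarantees compose, in the sense of Theorem 4, exactly when $\beta\le1/2$.

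Indeed, (H3) holds by subadditivity of $u\mapsto u^\beta$. To test (H2), put $u=\log a$ and $v=\log(ab)$. The inequality is immediate if $v\le1$ or $v-u\ge v^\beta$. Otherwise,

$$
v^\beta-u^\beta\le(v-u)v^{\beta-1}\le v^{2\beta-1},
$$

which is at most $1$ when $\beta\le1/2$. When $\beta>1/2$, the choice $b=e^{u^\beta}$ violates (H2), since $(u+u^\beta)^\beta-u^\beta\to\infty$.

#### 1) $\chi^2$-Information

If $f(t)$ grows like $t^p$ with $p>1$, then (H2) fails along $b=g(a)$. Hence, on large alphabets, two mechanisms with arbitrarily small uniform $\chi^2$-leakage can have arbitrarily large joint leakage. For fixed $r\le1/2$, the following result, proved in Appendix F, shows how the leakage outside the ball depends on the alphabet.

**Proposition 1.** *Let $f(t)=(t-1)^2$. Every $(\epsilon,r)$-uniform mechanism satisfies $\mathcal L(Q,F)\lesssim\sqrt{|\mathcal S|}\,\epsilon/r^2$ for all $Q$. For $r\le1/2$, $\epsilon\le1$ and each $|\mathcal S|\ge3$, there is an instance with $\mathcal L(Q,F)\gtrsim\sqrt{|\mathcal S|}\,\epsilon$.*

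**Remark 2.** Let $m_S=\min_s\hat P_S(s)$, and suppose that $r\le m_S$. Within the ball, all likelihood ratios between $S$ and any release are at most $2/m_S$. On this range, every $f$ of order $2$ is comparable to $t\log t-t+1$. Compositions at such a center thus obey the bound (4) for every $f$ of order $2$, including $\chi^2$, with $C$ depending on $f$ and $m_S$.

#### 2) Probability of Correct Guessing

For the leakage $P_c(S|Y)=\sum_y\max_sQ(s,y)$, also considered in [1], even the strongest feasible uniform guarantee can fail to compose. Take the sum model of size $2$ and any $r<1$. The ball contains a distribution with $Q_S(0)=(1+r)/2$, so no mechanism has uniform leakage below $(1+r)/2$. Revealing either $X_j$ attains this level, since the success probability of any guessing rule changes by at most $r/2$ from its value $1/2$ at $\hat P$. The two releases together determine $S$ under $\hat P$.

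## Appendix A: Proof of Lemma 1

In the appendices, we write $P$ for the center $\hat P$.

We first replace $f$ by a symmetric function. If $\alpha=1$, let $\bar g\equiv1$. If $\alpha=2$, let $\bar g(u)=u$ for $0\le u\le1$ and $\bar g(u)=g(u)$ for $u\ge1$. Define

$$
\psi(u)\triangleq\int_0^{|u|}\bar g(v)\,dv,\qquad\varphi(t)\triangleq\psi(t-1).
$$

The function $\psi$ is even and convex, and it equals $|u|^\alpha/\alpha$ on $[-1,1]$. By (2), $\bar g(cu)\lesssim c^{\alpha-1}\bar g(u)$ for $c\ge1$ and $u\ge0$. Since $\bar g$ is nondecreasing, it follows that

$$
\psi(u)\asymp|u|\bar g(|u|),\qquad\psi(cu)\lesssim c^\alpha\psi(u)\quad(c\ge1).\tag{5}
$$

Moreover, $f\asymp\varphi$ on $[0,\infty)$. Both are comparable to $|t-1|^\alpha$ on $[0,2]$. Both are comparable to $tg(t)$ for $t\ge2$, because there $f(t)/t\ge f(2)/2>0$.

For a nonnegative vector $\nu$ and a signed vector $\mu$ that vanishes off the support of $\nu$, let

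$$
\Psi(\mu|\nu)\triangleq\sum_{\nu>0}\nu\,\psi(\mu/\nu),\qquad\|\mu\|_\nu\triangleq\Big(\sum_{\nu>0}\nu\,|\mu/\nu|^\alpha\Big)^{1/\alpha}.
$$

The norm $\|\mu\|_\nu$ is nonincreasing in $\nu$, and doubling $\nu$ changes it by a constant factor. Convexity and (5) give

$$
\begin{aligned}
\Psi(\mu+\mu'|\nu)&\lesssim\Psi(\mu|\nu)+\Psi(\mu'|\nu),\\
\Psi(\mu'|\nu)&\lesssim c^\alpha\Psi(\mu|\nu)&&\text{if }|\mu'|\le c|\mu|,\ c\ge1,\\
\Psi(\mu|\nu')&\lesssim\Psi(\mu|\nu)&&\text{if }\nu\le4\nu'.
\end{aligned}\tag{6}
$$

With $\Gamma_Q\triangleq Q_{S,Y}-Q_S\otimes Q_Y$, we have $\mathcal L(Q,F)\asymp\Psi(\Gamma_Q|Q_S\otimes Q_Y)$.

The next lemma shows that a uniform guarantee limits how much the output distribution can move.

**Lemma 3.** *Let $f$ and $F$ be as in Lemma 1, and let $\pi=P_XF$. If $W$ is a distribution on $\mathcal X$ with $\|W-P_X\|\le R$, where $R\ge r$, then*

$$
\|WF-\pi\|_{WF+\pi}^\alpha\lesssim(R/r)^\alpha\epsilon.
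$$

*Proof.* Choose $s_0$ with $p\triangleq P_S(s_0)\le1/2$. For any $Q$, Jensen's inequality over $s$ gives

$$
\mathcal L(Q,F)\gtrsim\sum_yQ(y)\,\psi(\|Q_{S|y}-Q_S\|)\ge\tfrac1\alpha\|\Gamma_Q(s_0,\cdot)\|_{Q_Y}^\alpha.\tag{7}
$$

Let $A$ be a distribution on $\mathcal X$, and let $0<t\le r/2$. The distribution $Q=(1-t)P+t\,\delta_{s_0}\otimes A$ lies in the ball, and

$$
\Gamma_Q(s_0,\cdot)=(1-t)\Gamma_P(s_0,\cdot)+t(1-t)(1-p)(AF-\pi).
$$

Both $Q_Y$ and $\pi$ are at most $\pi+tAF$, and $(1-t)(1-p)\ge1/4$. Applying (7) to $Q$ and $P$, we obtain

$$
\|AF-\pi\|_{\pi+tAF}\lesssim\epsilon^{1/\alpha}/t.\tag{8}
$$

We may assume that $\tau\triangleq\|W-P_X\|/2>0$. Write $W-P_X=\tau(A-B)$, where $A$ and $B$ are distributions with $\tau A\le W$ and $\tau B\le P_X$. Put $t=\min\{\tau,r/2\}$ and $\nu=WF+\pi$. Then $\pi+tAF\le\nu$ and $\pi+tBF\le2\nu$. By (8),

$$
\|WF-\pi\|_\nu\le\tau\|AF-\pi\|_\nu+\tau\|BF-\pi\|_\nu\lesssim\frac\tau t\,\epsilon^{1/\alpha}\le\frac Rr\,\epsilon^{1/\alpha}.\qquad\blacksquare
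$$

**Proof of Lemma 1.** Define $Q(x|s)$ arbitrarily when $Q_S(s)=0$, and let

$$
W(s,x)\triangleq\tfrac12\big(P_S(s)+Q_S(s)\big)\,Q(x|s).
$$

Then $Q\le2W$, $P_S\le2W_S$, and $\|W-Q\|\le R/2$. In particular, $\|W-P\|\le2R$. With $\lambda=r/(2R)$, the distribution $V=(1-\lambda)P+\lambda W$ therefore lies in the ball.

Let $\Delta_S=W_S-P_S$ and $\Delta_Y=W_Y-\pi$. Expanding the product of the marginals of $V$ gives

$$
\Gamma_V=(1-\lambda)\Gamma_P+\lambda\Gamma_W+\lambda(1-\lambda)\Delta_S\otimes\Delta_Y.
$$

Put $q=(W_Y+\pi)/2$ and $\nu=W_S\otimes q$. Since $W_{S,Y}-\nu=\Gamma_W+\frac12W_S\otimes\Delta_Y$, we have

$$
W_{S,Y}-\nu=\frac1\lambda\Gamma_V-\frac{1-\lambda}\lambda\Gamma_P+\Big(\tfrac12W_S-(1-\lambda)\Delta_S\Big)\otimes\Delta_Y.\tag{9}
$$

Both $P_S\otimes\pi$ and $V_S\otimes V_Y$ are at most $4\nu$. By (6) and the guarantee at $V$ and $P$, each of the first two terms in (9) has $\Psi(\cdot|\nu)\lesssim\lambda^{-\alpha}\epsilon$. Since $|\Delta_S|\le W_S$ and $|\Delta_Y|\le2q$, the third term has

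$$
\Psi(\cdot|\nu)\lesssim\Psi(\Delta_Y|q)\lesssim\|\Delta_Y\|_q^\alpha\lesssim(R/r)^\alpha\epsilon,
$$

by Lemma 3. Thus $D_f(W_{S,Y}\|W_S\otimes q)\lesssim(R/r)^\alpha\epsilon$.

Finally, $Q$ and $W$ have the same conditional distributions given $S$, and $Q_S\le2W_S$. Hence $Q_Y\ll q$ and

$$
D_f(Q_{S,Y}\|Q_S\otimes q)\le2D_f(W_{S,Y}\|W_S\otimes q)\lesssim(R/r)^\alpha\epsilon.\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 2

Fix $q$ with $Q_Y\ll q$, and let $D=D_f(Q_{S,Y}\|Q_S\otimes q)$. Jensen's inequality gives $\Psi(Q_Y-q|q)\lesssim D$. Since

$$
\Gamma_Q=(Q_{S,Y}-Q_S\otimes q)-Q_S\otimes(Q_Y-q),
$$

it follows from (6) that $\Psi(\Gamma_Q|Q_S\otimes q)\lesssim D$.

Let $\mathcal B=\{y:0<Q(y)<q(y)/2\}$. By the last rule in (6), the outputs outside $\mathcal B$ contribute $O(D)$ to $I_f(Q_{S,Y})$. Also,

$$
q(\mathcal B)\le\Psi(Q_Y-q|q)/\psi(1/2)\lesssim D.\tag{10}
$$

So far we have used only (2).

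For $y\in\mathcal B$ and $Q(s)>0$, put

$$
a_{s,y}=\frac{|\Gamma_Q(s,y)|}{Q(s)q(y)},\qquad b_y=\frac{q(y)}{Q(y)}.
$$

Condition (H2) gives $\bar g(ab)\lesssim\bar g(a)+b$ for all $a\ge0$ and $b\ge1$; for $a<1$, use $\bar g(ab)\le\bar g(b)\lesssim b$. By (5), the contribution of $\mathcal B$ is, up to a constant, at most

$$
\sum_{y\in\mathcal B}\sum_s|\Gamma_Q(s,y)|\big(\bar g(a_{s,y})+b_y\big)\lesssim\Psi(\Gamma_Q|Q_S\otimes q)+2q(\mathcal B)\lesssim D.
$$

Here we used $\sum_s|\Gamma_Q(s,y)|\le2Q(y)$. Taking the infimum over $q$ proves the lemma. $\blacksquare$

## Appendix C: Proof of Theorem 2

Fix an adaptive composition and a distribution $Q$ in the ball. For a history $h$ of positive probability, let $Q_h$ be the conditional law of $(S,X)$ given $h$. We need two auxiliary lemmas, both under the assumptions of the theorem.

**Lemma 4.** *Summing over histories of length $i-1$,*

$$
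\sum_hQ(h)\|Q_h-Q\|^\alpha\lesssim r^{-\alpha}\sum_{j<i}\epsilon_j.
$$

*Proof.* For distributions $\mu$ and $\nu$, let $d(\mu,\nu)=\sum|\mu^{1/\alpha}-\nu^{1/\alpha}|^\alpha$. This is the $\ell_1$-distance or the squared Hellinger distance. It is jointly convex, $d^{1/\alpha}$ is a metric, and

$$
\tfrac14\|\mu-\nu\|^\alpha\le d(\mu,\nu)\le\|\mu-\nu\|^\alpha_{\mu+\nu}.
$$

Lemma 3, applied to point masses with $R=2$, and the triangle inequality give $d(F^{j,h}_x,F^{j,h}_{x'})\lesssim\epsilon_j/r^\alpha$ for all $x,x',h$.

For joint laws formed from distributions $\mu,\mu'$ and kernels $K,K'$,

$$
d(\mu\otimes K,\mu'\otimes K')\le d(\mu,\mu')+\max_hd(K_h,K'_h).
$$

For $\alpha=1$, this is the triangle inequality. For $\alpha=2$, the left side equals $d(\mu,\mu')+\sum_h\sqrt{\mu(h)\mu'(h)}\,d(K_h,K'_h)$. By induction, $H=Y^{i-1}$ satisfies $d(Q_{H|x},Q_{H|x'})\lesssim r^{-\alpha}\sum_{j<i}\epsilon_j$.

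Since $S\to X\to H$, we have $\|Q_h-Q\|=\|Q_{X|h}-Q_X\|$. The sum in the lemma is therefore at most

$$
4\sum_hQ(h)\,d(Q_{X|h},Q_X)=4\sum_xQ(x)\,d(Q_{H|x},Q_H)\le4\max_{x,x'}d(Q_{H|x},Q_{H|x'}).\qquad\blacksquare
$$

**Lemma 5.** *If $z>0$ and $\xi\ge0$ is a finitely supported random variable with mean $1$, then*

$$
\mathbb E\varphi(z\xi)-\varphi(z)\lesssim\big(z+\varphi(z)\big)\,\mathbb E\varphi(\xi).
$$

*Proof.* For $\alpha=1$, this follows from $|z\xi-1|\le|z-1|+z|\xi-1|$.

Let $\alpha=2$. The left side is the expectation of

$$
B\triangleq\varphi(z\xi)-\varphi(z)-\varphi'(z)z(\xi-1).
$$

Considering $z\le2$ and $z\ge2$ separately shows that $zg(1+z)\lesssim z+\varphi(z)$. It thus suffices to prove $B\lesssim zg(1+z)\varphi(\xi)$.

The function $\bar g$ is locally Lipschitz. For almost every $u>1$, convexity and (2) give

$$
g'(u)\le f'(u)/u\le f(2u)/u^2\lesssim g(u)/u.
$$

Hence $\varphi''(t)\lesssim g(1+t)/(1+t)$ for almost every $t>0$. If $|\xi-1|\le1/2$, Taylor's formula yields

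$$
B\lesssim z^2(\xi-1)^2\,\frac{g(1+z)}{1+z}\lesssim zg(1+z)\varphi(\xi).
$$

If $|\xi-1|>1/2$, then $1+\xi\le5|\xi-1|$. Using $|\varphi'(t)|\le g(1+t)$, (H3) and (5), we obtain

$$
B\le2z|\xi-1|\,g\big((1+z)(1+\xi)\big)\lesssim zg(1+z)\,|\xi-1|\,g(1+\xi)\lesssim zg(1+z)\varphi(\xi).\qquad\blacksquare
$$

**Proof of Theorem 2.** *Upper bound.* We construct distributions $q_i$ on histories of length $i$, with $Q_{Y^i}\ll q_i$, and bound

$$
D_i\triangleq D_\varphi(Q_{S,Y^i}\|Q_S\otimes q_i).
$$

The empty history gives $D_0=0$. Suppose that $q_{i-1}$ is given. For pairs $(s,h)$ with $Q(s,h)>0$, let

$$
z(s,h)=\frac{Q(h|s)}{q_{i-1}(h)},\qquad e(s,h)=Q(s)\,q_{i-1}(h)\,\varphi(z(s,h)).
$$

Set $e(s,h)=0$ for all other pairs, and let $w(s,h)=Q(s,h)+e(s,h)$. Write $e(h)$ and $w(h)$ for the sums over $s$. Then $\sum_he(h)\le D_{i-1}$.

For $Q(h)>0$, define a distribution on $\mathcal S\times\mathcal X$ by

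$$
T_h(s,x)\triangleq\frac{w(s,h)}{w(h)}\,Q(x|s,h),
$$

and let $q(\cdot|h)$ be the output distribution of $F^{i,h}$ under $T_h$. For other histories, choose $q(\cdot|h)$ arbitrarily. Put $q_i(h,y)=q_{i-1}(h)q(y|h)$. Since $w(s,h)\ge Q(s,h)$, we have $Q_{Y^i}\ll q_i$.

Pairs with $Q(s,h)=0$ contribute equally to $D_{i-1}$ and $D_i$. For every other pair, the likelihood ratio $z(s,h)$ is multiplied by $\xi=Q(y|s,h)/q(y|h)$, which has mean $1$ under $q(\cdot|h)$. Lemma 5 therefore gives

$$
D_i-D_{i-1}\lesssim\sum_{s,h}w(s,h)\,D_\varphi\big(Q_{Y_i|s,h}\,\|\,q(\cdot|h)\big)\asymp\sum_hw(h)\,\mathcal L(T_h,F^{i,h}).\tag{11}
$$

Since $\|Q-P\|\le r$, Theorem 1 implies

$$
\mathcal L(T_h,F^{i,h})\lesssim\epsilon_i\big(1+r^{-\alpha}\|T_h-Q\|^\alpha\big).
$$

The distribution $T_h$ is a mixture in which $Q_h$ has weight $Q(h)/w(h)$, and the remaining weight is $e(h)/w(h)$. By convexity,

$$
w(h)\|T_h-Q\|^\alpha\le Q(h)\|Q_h-Q\|^\alpha+4e(h).
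$$

Insert these bounds into (11), and use $\sum_hw(h)\le1+D_{i-1}$, $r\le1$ and Lemma 4. For a constant $C$ depending only on $f$, we get

$$
D_i\le\Big(1+\frac{C\epsilon_i}{r^\alpha}\Big)D_{i-1}+C\epsilon_i\Big(1+r^{-2\alpha}\sum_{j<i}\epsilon_j\Big).
$$

Iterating bounds $D_m$ by the right side of (4). Lemma 2 gives $I_f(Q_{S,Y^m})\lesssim D_m$, which proves (4).

*Lower bound.* Let $E\le r^\alpha$. Use the sum model of size $2$ with $Q=P$. A release that determines $S$ leaks $(f(0)+f(2))/2>0$.

First, let release $i$ reveal $X_1+X_2$, thinned by $\epsilon_i/c_f$. This is $(\epsilon_i,r)$-uniform. Some release is unerased with probability at least $1-e^{-E/c_f}\gtrsim E$, so $\mathsf C_f\gtrsim E$.

Second, let release $i$ reveal a uniformly chosen index $J$ together with $X_J$, thinned by $\theta_i=\epsilon_i/(c_fr^\alpha)$. This is $(\epsilon_i,r)$-uniform by (3), and $\sum_i\theta_i\le1/2$. With probability at least $\theta_i\theta_j/4$, exactly the releases $i$ and $j$ are unerased and they reveal different coordinates. These events are disjoint for different pairs, so $\mathsf C_f\gtrsim r^{-2\alpha}\sum_{i<j}\epsilon_i\epsilon_j$. Averaging the two lower bounds completes the proof. $\blacksquare$

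## Appendix D: Proof of Theorem 3

*Upper bound.* Let $N=|\mathcal S|$, and let $\mathcal T$ consist of the $\lceil\sqrt N\rceil\ge2$ least likely symbols under $P_S$. Then $P_S(\mathcal T)\le2/\sqrt N$. Take any distribution $A$ on $\mathcal T\times\mathcal X$, and put

$$
P_1=(1-r/4)P+(r/4)A,\qquad p=P_1(S\in\mathcal T),\qquad P'=P_1(\cdot\,|\,S\in\mathcal T).
$$

We have $\|P_1-P\|\le r/2$ and $r/4\le p\le r/4+2/\sqrt N$.

Let $F$ be $(\epsilon,r)$-uniform at $P$. If $Q'$ is a distribution on $\mathcal T\times\mathcal X$ within distance $r/(4p)$ of $P'$, then $Q=P_1+p(Q'-P')$ is a distribution in the original ball. Conditioning on the indicator of $S\in\mathcal T$ gives $\mathcal L(Q,F)\ge p\,\mathcal L(Q',F)$. Thus $F$ is $(\epsilon/p,\,r/(4p))$-uniform at $P'$.

By Theorem 1, $F$ leaks $O(\epsilon p/r^2)$ about any $\mathcal T$-valued secret, under any joint distribution with $X$. Encode $S$ as a pair of $\mathcal T$-valued digits and apply the chain rule. This shows that, for every $Q$,

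$$
\mathcal L(Q,F)\lesssim\frac\epsilon r+\frac{\epsilon}{r^2\sqrt N}.
$$

The chain rule over the releases now gives $I(S;Y^m)\lesssim E/r+E/(r^2\sqrt N)$. If $\sqrt N\ge E/r^2$, this is $O(E/r+1)$. Otherwise, $I(S;Y^m)\le\log N\le2\log(E/r^2)$. Since $E\ge r^2$, both cases give the stated bound.

*Lower bound.* Let $m\ge2$ and $\epsilon_i=E/m$. Theorem 2, with the smaller budgets $r^2/m$, gives $\mathsf C_f\gtrsim1$. This settles the range $E\le8r^2$.

For $E>8r^2$, use the sum model of size

$$
k=\Big\lfloor\sqrt{(e^{E/(2r)}-1)/r}\,\Big\rfloor.
$$

Since $e^v-1\ge ve^{v/2}$ for $v\ge0$, the quantity under the root is at least $\frac{E}{2r^2}e^{E/(4r)}\ge4$. Hence $k\ge2$ and $\log k\gtrsim\log(1+E/r^2)+E/r$.

The information $I(S;X_j)$ is at most the relative entropy of the law of $(S,X_j)$ with respect to the uniform law. For $u\ge-1$,

$$
(1+u)\log(1+u)-u\le2|u|\log(1+|u|).
$$

Throughout the ball, it follows that $I(S;X_j)\le2r\log(1+rk^2)\le E$.

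Let $\lfloor m/2\rfloor$ releases reveal $X_1$ and let the others reveal $X_2$, each thinned by $1/m$. Every release is $(E/m,r)$-uniform. Both coordinates are revealed with probability at least $(1-e^{-1/3})^2$, so $I(S;Y^m)\gtrsim\log k$ under $P$. $\blacksquare$

## Appendix E: Proof of Theorem 4

*Sufficiency.* Assume (H1) and (H2). Construct $\varphi$ from $g$ by the formulas for $\alpha=2$ in Appendix A. The estimates (5) use only (2) and the monotonicity of $g$, so they still hold. The function $\varphi$ has order $2$, and $1+\varphi(t)/t\asymp g(t)$ for $t\ge1$. Thus $\varphi$ satisfies (H2), and it satisfies (H3) whenever $f$ does.

On $[0,2]$, both $f$ and $\varphi$ are $O(|t-1|)$ by convexity. For $t\ge2$, we have $\varphi(t)\asymp t+f(t)$. Therefore,

$$
f(t)\lesssim\varphi(t)+|t-1|,\qquad\varphi(t)\lesssim f(t)+|t-1|.\tag{12}
$$

Write $f(t)=f(1+(t-1)_+)+f(1-(1-t)_+)$ and apply Jensen's inequality to each term. This gives

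$$
D_f(\mu\|\nu)\ge f(1+v)+f(1-v),\qquad v=\|\mu-\nu\|/2.
$$

The right side is nondecreasing in $v$, and it is positive for $v>0$ by (H1). The same holds for $\varphi$. Together with (12), this shows that, along any sequence of joint distributions, $I_f\to0$ if and only if $I_\varphi\to0$. Theorems 1 and 2, applied to $\varphi$, now give the two sufficiency claims.

*Necessity of (H1).* Choose $k\ge2$ such that $\ell\triangleq f(k)/k+(1-1/k)f(0)>0$, and use the sum model of size $k$. Revealing both coordinates leaks $\ell$ under $P$. Revealing $X_1$ leaks $\ell$ when $X$ is uniform and $S=X_1$.

As $r\to0$, the likelihood ratios of $(S,X_j)$ tend to $1$ uniformly over the ball. If $f$ is affine near $1$, then it vanishes there, and revealing $X_j$ is $(0,r)$-uniform for small $r$. Both limits are then at least $\ell$. If $f(0)=\infty$, then for small $r$ the leakage of revealing $X_j$ is bounded over the ball. A positive thinning makes it $(\epsilon,r)$-uniform, while $\ell=\infty$.

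*Necessity of (H2).* Assume that $f(0)<\infty$, $r\le1/2$ and, without loss of generality, $\epsilon\le1$. Let $c=1+f(0)+f(8)$. Take $\mathcal S=\mathcal X=\{0,1,\dots,k\}$. Under $P$, let $S=X$, with mass $1/2$ at $0$ and mass $1/(2k)$ at every other symbol.

Fix $\delta$ with $1/(4k)\le\delta\le1/4$. On input $0$, the mechanism $F$ outputs a uniform element of $\{1,\dots,k\}$. On input $j\ge1$, it outputs $j$ with probability $\delta$ and a symbol $*$ otherwise.

Every $Q$ in the ball has $1/4\le Q_X(0)\le3/4$, so $Q_Y(j)\ge1/(4k)$ and $Q_Y(*)\ge1/8$. All ratios $F(x,y)/Q_Y(y)$ are thus at most $8$, except those with $x=y$, which are at most $4\delta k$. By convexity,

$$
\mathcal L(Q,F)\le\max_xD_f(F_x\|Q_Y)\le c+\delta g(4\delta k).\tag{13}
$$

Under $Q^*=P(\cdot\,|\,X\ne0)$, the event $S=Y$ has probability $\delta$, and on it the likelihood ratio is $k$. Hence

$$
\mathcal L(Q^*,F)\ge\delta\,(g(k)-1).\tag{14}
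$$

Let $F'$ reveal whether $X=0$. Its ratios are at most $4$ in the ball, so it leaks at most $c$ there. Under $P$, the joint release of $F$ and $F'$ has likelihood ratio $2k$ on an event of probability $\delta/2$. It therefore leaks at least $\delta(g(k)-1)/2$.

Given $a,b\ge1$, choose $k=\lceil ab\rceil$ and $\delta=a/(4k)$, so that $1/\delta\le8b$. Thin $F$ by $\epsilon/(c+\delta g(a))$ and $F'$ by $\epsilon/c$. Both become $(\epsilon,r)$-uniform, and we obtain

$$
\mathsf G_f(\epsilon;r,2)\ge\epsilon\,\frac{g(ab)-1}{8cb+g(a)},\qquad\mathsf C_f(\epsilon,\epsilon;r)\ge\frac{\epsilon^2}{2c}\,\frac{g(ab)-1}{8cb+g(a)}.
$$

If (H2) fails, these lower bounds are unbounded.

*Necessity of (H3).* We may now assume (H1) and (H2). Given $a,b\ge1$, let $k_1=\lceil2a\rceil$ and $k_2=\lceil2b\rceil$. Under $P$, let $S=X=(X_1,X_2)$ be uniform on $\mathbb Z_{k_1}\times\mathbb Z_{k_2}$. Mechanism $j$ outputs $X_j$ with probability $1/2$, and otherwise an independent uniform element of $\mathbb Z_{k_j}$, without saying which case occurred.

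Under any $Q$, each output has probability at least $1/(2k_j)$, so mechanism $j$ leaks at most $f(0)+g(2k_j)$. By (2), these bounds are $O(g(a))$ and $O(g(b))$. Under $P$, both outputs are correct with probability at least $1/4$, and the joint likelihood ratio is then at least $k_1k_2/4\ge ab$. Thinning both mechanisms to level $\epsilon\le1$ gives

$$
\mathsf C_f(\epsilon,\epsilon;r)\gtrsim\epsilon^2\,\frac{g(ab)-1}{g(a)g(b)},
$$

which is unbounded if (H3) fails. $\blacksquare$

## Appendix F: Proof of Proposition 1

Let $\eta=\epsilon/r^2$ and fix $Q$, defining $Q(x|s)$ arbitrarily when $Q_S(s)=0$. Consider the distribution with the same conditionals whose $S$-marginal is the average of $Q_S$ and the uniform law. Applying Lemma 1 to it with $R=2$ gives a distribution $q$ such that

$$
\sum_sQ(s)\,D_f(Q_{Y|s}\|q)\lesssim\eta,\qquad\sum_sD_f(Q_{Y|s}\|q)\lesssim|\mathcal S|\,\eta.
$$

Define $\mathcal B$ as in Appendix B. The argument up to (10) shows that $q(\mathcal B)\lesssim\eta$ and that the outputs outside $\mathcal B$ contribute $O(\eta)$ to the leakage. An output $y\in\mathcal B$ contributes

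$$
\sum_sQ(s|y)Q(y|s)-Q(y)\le\max_sQ(y|s)\le q(y)+\Big(\sum_s\big(Q(y|s)-q(y)\big)^2\Big)^{1/2}.
$$

By the Cauchy–Schwarz inequality, the sum over $\mathcal B$ is at most

$$
q(\mathcal B)+\Big(q(\mathcal B)\sum_sD_f(Q_{Y|s}\|q)\Big)^{1/2}\lesssim\sqrt{|\mathcal S|}\,\eta.
$$

For the lower bound, use (13) and (14) with $k=|\mathcal S|-1\ge2$ and $\delta=1/(4\sqrt k)$. Here $g(t)=t-1+1/t$. The leakage is at most $52$ throughout the ball, and at least $\delta(k-1)^2/k\ge\sqrt k/16$ under $Q^*$. Thinning by $\epsilon/52$ completes the proof. $\blacksquare$
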